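\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{prp}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\DD}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\YY}{\mathcal Y}
\newcommand{\BB}{\mathsf B}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Network-independent convergence rates for line-independent voltage and frequency control in AC islanded microgrids with bounded $X/R$ ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast decentralized line-independent controllers restore the voltages of an AC Islanded microGrid (ImG). Our constants depend on the local components and on bounds for the $X/R$ ratios of the lines, but not on the number of Distributed Generation Units (DGUs), the topology or the line lengths. For the controllers of Tucci and Ferrari-Trecate, with quasi-stationary or dynamic $RL$ lines and monotone Lipschitz loads, the DGU voltage error is $O(1/t)$ uniformly over networks. The state decays at an exponential rate of order at least $1/(1+\Lambda)$, where $\Lambda$ measures the strongest coupling. No finite-dimensional linear time-invariant (LTI) line-independent controller improves either order.

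Among all LTI line-independent controllers, the best uniform order is $t^{-3/2}$. An explicit fractional-order controller, started with empty memory, attains it when every bus has a DGU, the loads are of constant-current or $RL$ type, and $X/R$ is bounded above and below.

Finally, for a DGU at every bus and bounded initial errors, we give a finite-dimensional nonlinear controller with a parameter $\beta\in(0,1)$. After a delay $O(\Lambda)$, it converges at an exponential rate that does not depend on $\Lambda$. For quasi-stationary lines with $X/R\le2\sqrt\beta/(1-\beta)$, it also achieves the uniform order $t^{-1/\beta}$, which beats every LTI line-independent controller when $\beta<2/3$.
\end{abstract}

\section{Introduction}
An AC Islanded microGrid (ImG) has no main grid to impose its voltage and frequency, and this task falls to the converters of its Distributed Generation Units (DGUs). One family of solutions is droop control \cite{Guerrero}. In a second family, considered here, the DGUs have synchronized clocks and each one steers its voltage to a constant reference in a common $dq$ frame. This fixes amplitude and frequency at once.

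Plug-and-Play (PnP) designs of the second kind let DGUs join and leave without a global redesign \cite{Riverso}. Tucci and Ferrari-Trecate \cite{TF} made the design \emph{line-independent}, so that each gain is computed from the model of one DGU. Their main theorem gives asymptotic stability of every connected ImG with Quasi-Stationary Lines (QSL) and constant load currents. Passivity arguments have since extended this conclusion to dynamic lines and load buses \cite{Nahata}, to nonlinear loads \cite{Strehle}, and to line models of arbitrary order \cite{Watson}. Recent frequency-domain certificates also admit non-passive devices \cite{Gorbunov,Hallinan}.

These theorems say that each network converges. They do not bound the duration of a transient in a network that is unknown at design time. Exponential stability has been proved for DC networks \cite{Ferguson}, and rates that depend on the network graph are available for droop control \cite{Iraniparast}. Sliding-mode controllers converge in finite time, but are tuned with bounds on uncertain terms that include the line currents \cite{Cucuzzella}. We know of no decay estimate for a line-independent controller that is uniform over networks, and of no limit on such estimates.

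This paper provides both. Throughout, the $X/R$ ratios are bounded, while the size, the topology and the line lengths are arbitrary. The parameter $\Lambda$, defined in \eqref{eq:Lambda}, measures the strongest coupling.
\begin{enumerate}[(i)]
\item The controllers of \cite{TF} give a uniform $O(1/t)$ voltage error and an exponential rate of order at least $1/(1+\Lambda)$, also with dynamic lines and monotone Lipschitz loads (Theorem~\ref{th:1}). This contains the main theorem of \cite{TF}.
\item These orders are optimal among finite-dimensional linear time-invariant (LTI) line-independent controllers. No LTI line-independent controller, of any dimension, has a uniform error $o(t^{-3/2})$ (Theorem~\ref{th:2}).
\item The order $t^{-3/2}$ is attained when every bus has a DGU, the loads are of constant-current or $RL$ type, and $X/R$ is also bounded below (Theorem~\ref{th:3}).
\item With a DGU at every bus and bounded initial errors, one static nonlinearity added to the architecture of \cite{TF} makes the exponential rate independent of $\Lambda$, after a delay $O(\Lambda)$. For QSL with $X/R\le\rho<2\sqrt6$, it can be chosen to give a uniform error $o(t^{-3/2})$ (Theorem~\ref{th:4}).
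\end{enumerate}

Several tools come from earlier work. The energy function in (i) is that of \cite{TF,Nahata}, and the $1/t$ law is a counterpart of known decay results for linear semigroups with a spectral singularity at zero \cite{BCT}. Items (ii) and (iii) follow Bode's idea of trading phase for gain slope \cite{Bode}, which leads to fractional integrators \cite{Podlubny}. They use the low-frequency phase property of $RL$ lines that is also exploited in \cite{Hallinan}. Item (iv) combines fractional-power feedback \cite{Bhat}, Krasovskii passivity \cite{Kawano}, a storage function of Zames--Falb type \cite{ZF} and an angle inequality from \cite{LP}.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:design} presents the controllers, their local properties and the four theorems, and then discusses PnP operations. The theorems are proved in the Appendix.

\medskip\noindent\textbf{Notation and basic definitions.} We identify $dq$ vectors in $\mathbb R^2$ with complex numbers, and $J$ is the real matrix of multiplication by $\ii$. A hat denotes the Laplace transform, and $\delta_uy(t)=y(t+u)-y(t)$. We write $a\lesssim b$ if $a\le Mb$, where $M$ depends only on the quantities allowed in the theorem concerned.

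\section{Microgrid model}\label{sec:model}
The buses are divided into DGU buses $\DD$ and load buses $\LL$. A branch $\ell$ is a series $RL$ element joining two buses (a line) or a bus and the ground (an $RL$ load). Let $B$ be the bus-branch incidence matrix. We use per-unit quantities and measure time in units of $1/\omega_0$, where $\omega_0$ is the nominal frequency. Thus $L_\ell/R_\ell$ is the $X/R$ ratio of branch $\ell$. The balanced ImG is described by
\begin{equation}\label{eq:model}
\begin{aligned}
C_i\dot V_i&=-\ii C_iV_i+I_{ti}-I_{Li}(V_i)-(BI)_i,&&i\in\DD\cup\LL,\\
L_{ti}\dot I_{ti}&=-(R_{ti}+\ii L_{ti})I_{ti}-V_i+V_{ti},&&i\in\DD,\\
\mu L_\ell\dot I_\ell&=-(R_\ell+\ii L_\ell)I_\ell+(B^TV)_\ell .
\end{aligned}
\end{equation}
Here $V_i$ is the bus voltage, $I_{Li}$ the load current, $I_{ti}$ the filter current (zero on $\LL$) and $V_{ti}$ the control input. All electrical parameters are positive. The lines are dynamic for $\mu=1$ and quasi-stationary for $\mu=0$. The model of \cite{TF} has $\mu=0$, $\LL=\emptyset$ and constant $I_{Li}$.

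\begin{assum}\label{as:lines}
There is $\rho>0$ such that $L_\ell/R_\ell\le\rho$ for all branches.
\end{assum}
\begin{assum}\label{as:loads}
There is $\kappa>0$ such that each map $I_{Li}/C_i:\mathbb R^2\to\mathbb R^2$ is monotone and $\kappa$-Lipschitz. For $i\in\LL$, it is strongly monotone with constant $1/\kappa$.
\end{assum}
Constant currents at DGU buses satisfy Assumption~\ref{as:loads}. See \cite{Strehle} for monotonicity conditions on common load models.

For bus vectors we set $(x,y)=\sum_iC_i\bar x_iy_i$, $\ip xy=\re(x,y)$, $\|x\|_p^p=\sum_iC_i|x_i|^p$ and $\|x\|=\|x\|_2$. For branch vectors we set $|y|_R^2=\sum_\ell R_\ell|y_\ell|^2$, and define $|y|_L$ and $|y|_{1/R}$ likewise. Let $R=\diag(R_\ell)$, $L=\diag(L_\ell)$ and $\BB=\diag(C_i)^{-1}B$. The \emph{coupling strength} is
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{\|x\|=1}|B^Tx|_{1/R}^2\ \le\ \max_i\frac2{C_i}\sum_{\ell\text{ at }i}\frac1{R_\ell}.
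\end{equation}
It becomes large when a line is short or a bus has many neighbors. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|(x,\BB y)|\le|B^Tx|_{1/R}\,|y|_R,\qquad\|\BB y\|^2\le\Lambda|y|_R^2 .
\end{equation}

Given constant references, \eqref{eq:model} has exactly one steady state $(V^*,I_t^*,I^*)$ with $V_i^*=V_{ref,i}$ on $\DD$. Indeed, the voltages on $\LL$ solve a strongly monotone Lipschitz equation, and the voltages determine the currents. Define the errors
\[
e=V-V^*,\quad j_i=\frac{I_{ti}-I_{ti}^*}{C_i},\quad\iota=I-I^*,\quad\gamma_i=\frac{I_{Li}(V_i)-I_{Li}(V_i^*)}{C_i},
\]
and split $e=e_\DD+e_\LL$ according to the bus type. Then
\begin{gather}
\dot e=-\ii e+j-\gamma-\BB\iota,\qquad\mu L\dot\iota=-(R+\ii L)\iota+B^Te,\label{eq:err}\\
|\gamma_i|\le\kappa|e_i|,\qquad\re(\bar e_i\gamma_i)\ge0,\qquad\re(\bar e_i\gamma_i)\ge|e_i|^2/\kappa\ \text{ for }i\in\LL.\label{eq:gamma}
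\end{gather}

\section{Design of stabilizing controllers}\label{sec:design}
\subsection{Local conditions implying uniform convergence}
In \cite{TF}, DGU $i$ has an integrator $\dot v_i=V_{ref,i}-V_i$, and $V_{ti}$ is a static linear feedback of $(V_i,I_{ti},v_i)$. Dropping the index $i$, the local closed-loop matrix and the inverse of the local Lyapunov matrix have the forms
\[
F=\begin{bmatrix}-J&C^{-1}I_2&0\\\FF_{21}&\FF_{22}&\FF_{23}\\-I_2&0&0\end{bmatrix},\qquad
Y=\begin{bmatrix}(\bar\sigma C)^{-1}I_2&0&0\\0&\YY_{22}&\YY_{23}\\0&\YY_{23}^T&\YY_{33}\end{bmatrix}>0,
\]
with $\bar\sigma>0$. The design problem \cite[Problem 3]{TF}, which is always feasible, enforces\footnote{The formula for the block $\mathcal G_{11,i}$ in the arXiv version of \cite{TF} has a sign misprint. We use the matrix equation from which that formula is derived.}
\begin{equation}\label{eq:LMI}
FY+YF^T=\diag(0,\tilde{\mathcal Q}_{22},0),\qquad\tilde{\mathcal Q}_{22}<0 .
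\end{equation}
In error equations, $v_i$ denotes the deviation of the integrator from its steady-state value.

\begin{prp}\label{pr:normal}
Under \eqref{eq:LMI}, there are symmetric matrices $D_i,S_i>0$ and a matrix $A_i$, with $A_iS_i+S_iA_i^T<0$, such that
\begin{equation}\label{eq:normal}
j_i=D_iv_i+\zeta_i,\qquad\dot v_i=-e_i,\qquad\dot\zeta_i=A_i\zeta_i-S_ie_i .
\end{equation}
\end{prp}
\begin{proof}
Blocks $(1,3)$, $(1,2)$ and $(2,3)$ of \eqref{eq:LMI} give $\YY_{23}=\bar\sigma^{-1}I_2$, $\FF_{21}=-\bar\sigma\YY_{22}$ and $\FF_{23}=-\bar\sigma^{-1}\FF_{22}\YY_{33}^{-1}$. Put
\[
A=\FF_{22},\qquad D=(\bar\sigma C)^{-1}\YY_{33}^{-1},\qquad S=\bar\sigma C^{-1}(\YY_{22}-\bar\sigma^{-2}\YY_{33}^{-1}).
\]
The matrix $S$ is a positive multiple of a Schur complement in $Y$, so $S>0$. Block $(2,2)$ reads $AS+SA^T=\bar\sigma C^{-1}\tilde{\mathcal Q}_{22}<0$. Hence $A$ is Hurwitz, $\FF_{23}$ is invertible, and the integrator has a unique steady-state value. Finally $\mathrm dj/\mathrm dt=A(j-Dv)-(S+D)e$, which is \eqref{eq:normal}.
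\end{proof}

We collect these matrices in block-diagonal matrices $A,D,S$, and measure $x=(e,v,\zeta,\iota)$ by
\[
\|x\|_*^2=\|e\|^2+\ip v{Dv}+\ip\zeta{S^{-1}\zeta}+\mu|\iota|_L^2 .
\]

\begin{theorem}\label{th:1}
Let $\mu\in\{0,1\}$ and let Assumptions~\ref{as:lines} and \ref{as:loads} hold. Let the DGUs and their gains come from a finite catalogue whose members satisfy \eqref{eq:LMI}. There are $M,\lambda>0$, depending only on the catalogue, $\rho$ and $\kappa$, such that every closed-loop solution satisfies, for $t\ge0$,
\[
\|x(t)\|_*\le2\exp\Big(-\frac{\lambda t}{1+\Lambda}\Big)\|x(0)\|_*,\qquad
\|e_\DD(t)\|\le\frac M{1+t}\exp\Big(-\frac{\lambda t}{1+\Lambda}\Big)\|x(0)\|_* .
\]
\end{theorem}
The proof is in Appendix~\ref{ap:1}.

\begin{rmk}
Any given ImG has finitely many DGUs and satisfies Assumption~\ref{as:lines} for some $\rho$. Hence Theorem~\ref{th:1} implies \cite[Theorem 1]{TF}. It needs neither connectivity nor a common value of $\bar\sigma$, and the controllers do not use $\rho$ or $\kappa$.
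\end{rmk}

\subsection{Limits of linear line-independent controllers}
Consider a DGU with capacitance $C$, a constant load current and a local LTI controller. Let $Z(s)$ be its $2\times2$ closed-loop impedance, from the current injected into its bus to its voltage. We call the controller \emph{line-independent}, for the line model $\mu$, if:
\begin{enumerate}[(a)]
\item $Z$ is holomorphic for $\re s>0$ and real for real $s$, and $\sigma Z(\sigma)\to C^{-1}I_2$ as $\sigma\to+\infty$;
\item for every connected network of copies of this DGU joined by $RL$ lines, with admittance matrix $Y_{net}(s)$ in real $dq$ coordinates, $I+(I\otimes Z(s))Y_{net}(s)$ is nonsingular for $\re s>0$.
\end{enumerate}
The limit in (a) says that the capacitor dominates at high frequency, as it does with any proper controller. Condition (b) only excludes exponentially growing modes. We assume neither passivity nor any symmetry between the $d$ and $q$ axes. The controller is \emph{finite-dimensional} if the controlled DGU is an asymptotically stable finite-dimensional system.

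\begin{prp}\label{pr:det}
For every LTI line-independent controller there is $c_0>0$ such that $\|Z(\sigma)\|\ge c_0\sigma^{3/2}$ for $0<\sigma\le1$.
\end{prp}
\begin{proof}
\emph{Step 1: a family of networks.} Let $N_m(s)=R_mI_2+L_m(\mu sI_2+J)$, $m=1,2$. We claim that, for all $R_m,L_m\ge0$ and $c\in[0,1)$,
\begin{equation}\label{eq:three}
\det\begin{bmatrix}N_1+Z&cZ\\cZ&N_2+Z\end{bmatrix}\ne0\qquad\text{for }\re s>0 .
\end{equation}
First let $R_m,L_m>0$ and $c=n_1/(n_1+n_2)$, with positive integers $n_1,n_2$. Take two outer groups of $n_1$ DGUs and a middle group of $n_2$ DGUs. Join each DGU of outer group $m$ to each DGU of the middle group by a line of impedance $(n_1+n_2)N_m$.

Given a null vector $(a_1,a_2)$ of the matrix in \eqref{eq:three}, let each line of group $m$ carry the current $a_m/(n_1n_2)$ towards the middle. The outer voltages are $-Za_m/n_1$ and the middle ones are $Z(a_1+a_2)/n_2$. The two block rows of \eqref{eq:three} are then exactly the line equations. By (b) all voltages vanish. Since the $N_m$ are invertible, $a_1=a_2=0$.

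The remaining parameter values follow from Hurwitz's theorem. The limiting determinant is not identically zero because, by (a), the matrix has a positive definite symmetric part for large real $s$.

\emph{Step 2: a phase bound.} The choice $c=0$, $N_1=rI_2$ shows that the eigenvalues $\lambda_1,\lambda_2$ of $Z(s)$ avoid $(-\infty,0]$. So $\tr\log Z(s)$, with the principal logarithm, is holomorphic for $\re s>0$ and real for $s>0$. Its imaginary part $\psi=\arg\lambda_1+\arg\lambda_2$ lies in $(-2\pi,2\pi)$. We claim that
\begin{equation}\label{eq:psi}
\psi(s)<2\pi+\arg(\mu s-\ii)\qquad\text{if }\re s>0,\ 0<\im s<1 .
\end{equation}
Here $\arg(\mu s-\ii)\in[-\pi/2,0)$, so a failure of \eqref{eq:psi} implies $\psi>\pi$. As $r$ goes from $0$ to $\infty$, the sum $\arg(r+\lambda_1)+\arg(r+\lambda_2)$ moves continuously from $\psi$ to $0$. Hence $(r+\lambda_1)(r+\lambda_2)$ is negative for some $r>0$. Write this number as $r^2(1-1/\theta)$ with $\theta\in(0,1)$, and put $z=\theta\det Z/r$. Then $r+\theta\tr Z=-z$, and the Cayley--Hamilton theorem gives
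\[
rZ+\theta Z^2=-z(rI_2+Z).
\]
For $N_1=rI_2$ and $c^2=1-\theta$, the Schur complement of the first block in \eqref{eq:three} is therefore
\[
N_2+(rZ+\theta Z^2)(rI_2+Z)^{-1}=N_2-zI_2 .
\]
But $\arg z=\psi-2\pi\in[\arg(\mu s-\ii),0)$. So $z=R_2+L_2(\mu s-\ii)$ for some $R_2,L_2\ge0$, and this number is an eigenvalue of $N_2$. This contradicts \eqref{eq:three}.

\emph{Step 3: from phase to gain.} Let $\Psi(s)=\tr\log Z(s)-3\log s-\frac12\log(s^2+1)$. In the open first quadrant, $\im\Psi$ is bounded and harmonic, and it vanishes on the positive real axis. Its upper limit at $\ii\omega$ is nonpositive, by \eqref{eq:psi} if $0<\omega<1$ and by $\psi<2\pi$ if $\omega>1$. The maximum principle for bounded harmonic functions allows finitely many exceptional boundary points, so $\im\Psi\le0$ in the quadrant. The Cauchy--Riemann equations give $\Psi'(\sigma)\le0$ for $\sigma>0$. Thus, for $\sigma\le1$,
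\[
\|Z(\sigma)\|^2\ge\det Z(\sigma)\ge\sigma^3\det Z(1)/\sqrt2>0.\qedhere
\]
\end{proof}

Fix two distinct $X/R$ ratios $\chi_1,\chi_2>0$. A \emph{test network} consists of two copies of the DGU and one line, with any resistance $r>0$ and with $X/R\in\{\chi_1,\chi_2\}$. Starting from steady state, change the two load currents by $-d$ and $d$ at $t=0$, where $|d|=1$. A \emph{uniform envelope} is a nonincreasing function $\varepsilon:[0,\infty)\to[0,\infty)$ that bounds the resulting voltage deviation $|e_1(t)|$ for all test networks and all such $d$.

\begin{theorem}\label{th:2}
Let $\mu\in\{0,1\}$ and consider an LTI line-independent controller.
\begin{enumerate}[(i)]
\item No uniform envelope is $o(t^{-3/2})$.
\item If the controller is finite-dimensional, no uniform envelope is $o(1/t)$. If it also has no steady-state offset, that is $Z(0)=0$, then for one of the two ratios the test network has a pole of modulus $O(1/\Lambda)$ as $\Lambda\to\infty$.
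\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:2}. Part (ii) shows that both orders in Theorem~\ref{th:1} are sharp.

\subsection{Design of optimal linear local controllers}
Fix $k\ge6$ and $0<b\le1/6$, common to all DGUs. Let $\Phi(s)=(1+b/s)^{3/2}$ on $\mathbb C\setminus[-b,0]$. For $\re s>b$ we have $\Phi=1+\hat\phi$, where $\phi(t)=\sum_{n\ge1}\binom{3/2}nb^nt^{n-1}/(n-1)!$. Consider the controller
\begin{equation}\label{eq:frac}
V_{ti}=V_i+(R_{ti}-L_{ti})I_{ti}+(1+\ii)L_{ti}I_i^0-kL_{ti}C_i\Big(e_i(t)+\int_0^t\phi(t-\tau)e_i(\tau)\,\mathrm d\tau\Big),
\end{equation}
where the constant bias $I_i^0$ is arbitrary. It uses the same measurements as the controller of \cite{TF}. With $j_i^0=(I_i^0-I_{ti}^*)/C_i$, it gives
\begin{equation}\label{eq:jhat}
\hat\jmath=\xi(s)-H(s)\hat e,\qquad H(s)=\frac{k\Phi(s)}{s+1+\ii},\qquad\xi(s)=\frac{j(0)+(1+\ii)j^0/s}{s+1+\ii}.
\end{equation}
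In complex notation, the admittance of DGU $i$ is $C_iG(s)$, where $G(s)=s+\ii+H(s)$.

\begin{prp}\label{pr:phase}
Let $\re s\ge0$. If $|s|\ge1/2$, then $\re G(s)>0$. If $0<|s|\le1/2$, then $-\pi<\arg G(s)<\pi/2$ and $|G(s)|\ge(b/|s|)^{3/2}$.
\end{prp}
\begin{proof}
Since $\re(b/s)\ge0$, we have $|\arg\Phi|\le\frac32\arctan(b/|s|)$ and $|\Phi|\ge\max(1,b/|s|)^{3/2}$. For $|s|\ge1/2$,
\[
|\arg\Phi|\le\frac1{4|s|}<\frac1{|s|+\sqrt2}\le\frac\pi2-|\arg(s+1+\ii)|.
\]
So $\re H>0$, and hence $\re G>0$.

For $|s|\le1/2$, put $m=\min(1,|s|/b)$. Then $|s|\le m/2$, $|\Phi|\ge1/m$ and $|\arg\Phi|\le3\pi/4-3\pi m/8$. Write
\[
G=\frac{k\Phi}{1+\ii}\cdot\frac{1+u_2}{1+u_1},\qquad u_1=\frac s{1+\ii},\qquad u_2=\frac{(s+\ii)(s+1+\ii)}{k\Phi}.
\]
Both $|u_1|$ and $|u_2|$ are at most $m/2$. The second factor therefore has modulus at least $1/3$, and its argument is at most $2\arcsin(m/2)\le\pi m/3<3\pi m/8$ in absolute value. Both claims follow.
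\end{proof}

\begin{theorem}\label{th:3}
Let $\mu\in\{0,1\}$ and $\LL=\emptyset$, let the currents $I_{Li}$ be constant, and let $1/\rho\le L_\ell/R_\ell\le\rho$ for all branches, where $\rho\ge1$. Under \eqref{eq:frac}, the errors $e$, $j$ and $\iota$ tend to zero, and
\[
\|e(t)\|\le\frac{M\,\Xi}{(1+t)^{3/2}},\qquad\Xi=\|e(0)\|+\|j(0)\|+\|j^0\|+\mu|\iota(0)|_L,
\]
where $M$ depends only on $k$, $b$ and $\rho$.
\end{theorem}
The proof is in Appendix~\ref{ap:3}. The controller does not use $\rho$, and every network satisfies the bounds for some $\rho$. Hence \eqref{eq:frac} is line-independent, and by Theorem~\ref{th:2} its order is optimal among LTI controllers.

\subsection{Design of nonlinear local controllers}
To pass the linear limits, we feed a controller of the form \eqref{eq:normal} with a fractional power of the voltage error. Fix $\beta\in(0,1)$ and gains $a,g,k>0$, common to all DGUs. Let $h(z)=|z|^{\beta-1}z$, $h(0)=0$, and
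\begin{equation}\label{eq:nl}
V_{ti}=V_i+(R_{ti}+\ii L_{ti})I_{ti}-L_{ti}\big[a(I_{ti}-kC_iv_i)+(k+g)C_ih(e_i)\big],\qquad\dot v_i=-h(e_i).
\end{equation}
Solutions exist by Peano's theorem, and all statements below apply to every solution. We abbreviate $h=(h(e_i))_i$. In error variables,
\[
j=kv+\zeta,\qquad\dot v=-h,\qquad\dot\zeta=-a\zeta-gh .
\]
Put $f=-a\zeta/g$, $p=1+\beta$ and $q=1+1/\beta$, so that $1/p+1/q=1$ and $e_i=|h_i|^{q-2}h_i$. Differentiating \eqref{eq:err} gives, almost everywhere,
\begin{equation}\label{eq:second}
\ddot e+\ii\dot e+\dot\gamma+\BB\dot\iota=-kh-g(h-f),\qquad\dot f=a(h-f).
\end{equation}
Assumption~\ref{as:loads}, applied to difference quotients, gives $\ip{\dot e}{\dot\gamma}\ge0$ and $\|\dot\gamma\|\le\kappa\|\dot e\|$. We use the two functions
\begin{align*}
W&=\tfrac12\|\dot e\|^2+\tfrac\mu2|\dot\iota|_L^2+\tfrac kp\|e\|_p^p+g\big(\tfrac1p\|e\|_p^p+\tfrac1q\|f\|_q^q-\ip fe\big),\\
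U&=\tfrac1p\|e\|_p^p+\tfrac k2\|v\|^2+\tfrac1{2g}\|\zeta\|^2 .
\end{align*}

\begin{prp}\label{pr:two}
Let $\LL=\emptyset$ and let Assumption~\ref{as:loads} hold.
\begin{enumerate}[(i)]
\item $W$ lies between two positive multiples of $\|\dot e\|^2+\mu|\dot\iota|_L^2+\|e\|_p^p+\|f\|_q^q$, with factors depending only on $\beta,g,k$. Moreover,
$\dot W\le-|\dot\iota|_R^2-2^{2-q}ag\|h-f\|_q^q$.
\item If $\mu=0$ and $L_\ell/R_\ell\le2\sqrt\beta/(1-\beta)$ for all branches, then $\dot U\le0$.
\end{enumerate}
\end{prp}
\begin{proof}
(i) Young's inequality gives $|\ip fe|\le\theta^p\|e\|_p^p/p+\theta^{-q}\|f\|_q^q/q$. Any $\theta>1$ with $g(\theta^p-1)<k$ yields the two-sided bound. By \eqref{eq:second} and the differentiated branch equation,
\[
\dot W=-\ip{\dot e}{\dot\gamma}-|\dot\iota|_R^2-ag\ip{h-f}{|h|^{q-2}h-|f|^{q-2}f},
\]
with powers taken bus by bus. Since $q\ge2$, the standard monotonicity inequality for $z\mapsto|z|^{q-2}z$ bounds the last inner product below by $2^{2-q}\|h-f\|_q^q$.

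(ii) Each $h_i$ is a nonnegative multiple of $e_i$, so $\ip h{\ii e}=0$ and $\ip h\gamma\ge0$. Therefore
\[
\dot U\le-\ip h{\BB\iota}=-\sum_\ell\re\frac{\overline{(B^Th)_\ell}\,(B^Te)_\ell}{R_\ell+\ii L_\ell}.
\]
At $z\ne0$, the Jacobian of $h(\cdot)$ is symmetric, with eigenvalues $\beta|z|^{\beta-1}$ and $|z|^{\beta-1}$. It turns a vector with eigencoordinates $(x_1,x_2)$ through an angle whose tangent is
\[
\frac{(1-\beta)|x_1x_2|}{\beta x_1^2+x_2^2}\le\frac{1-\beta}{2\sqrt\beta}=:\tan\varphi .
\]
Integrate the Jacobian along the segment between the voltage errors at the two ends of branch $\ell$; the singularity at $0$ is integrable. It follows that $(B^Th)_\ell$ makes an angle at most $\varphi$ with $(B^Te)_\ell$, which is the inequality of \cite{LP}. By hypothesis $\arg(R_\ell+\ii L_\ell)\le\pi/2-\varphi$, so each term of the sum is nonnegative.
\end{proof}

\begin{theorem}\label{th:4}
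Let $\mu\in\{0,1\}$ and $\LL=\emptyset$, and let Assumptions~\ref{as:lines} and \ref{as:loads} hold. Under \eqref{eq:nl}, the steady state is globally asymptotically stable. For each $K>0$ there are $M,\lambda>0$, depending only on $K,\beta,a,g,k,\rho,\kappa$ and a lower bound for the $C_i$, such that the following holds for every solution with
\[
\|e(0)\|_p+\|\dot e(0)\|+\|v(0)\|+\|\zeta(0)\|+\mu|\dot\iota(0)|_L\le K .
\]
\begin{enumerate}[(i)]
\item For all $t\ge0$, $\|e(t)\|\le M\exp(-\lambda(t-M\Lambda))$. The whole state error is $O(\exp(-\lambda t))$, with a factor that depends on the network.
\item If $\mu=0$ and $\rho\le2\sqrt\beta/(1-\beta)$, then for all $t\ge0$
\[
\|e(t)\|\le M\min\Big\{(1+t)^{-1/\beta},\ \exp\big(-\lambda(t-M\Lambda^\beta)\big)\Big\}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:4}.

\begin{rmk}
For QSL, $\beta=1/2$ gives the uniform order $t^{-2}$ when $X/R\le2\sqrt2$, and $\beta=1/3$ gives $t^{-3}$ when $X/R\le\sqrt3$. Some $\beta<2/3$ is allowed whenever $\rho<2\sqrt6\approx4.9$. Lines with larger ratios affect neither stability nor the validity of part (i). The price of these rates is that $h(\cdot)$ has infinite slope at zero.
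\end{rmk}

\subsection{PnP operations}
None of the controllers uses line parameters, so no DGU is retuned when the network changes. To interpret the estimates, take $\mu=0$ and $\LL=\emptyset$, and suppose that all DGUs are in steady state before an operation at $t=0$.

\textbf{Plug-in operation.} The references are unchanged, so $e(0)=0$, $\zeta(0)=0$ and $\dot e(0)=j(0)$. Here $C_ij_i(0)$ is the old steady-state current of DGU $i$ minus the new one. It vanishes except at the new DGU and its neighbors. The initial data in Theorems~\ref{th:1} and \ref{th:4} are thus bounded in terms of these local current changes, however large the rest of the ImG is. The same holds in Theorem~\ref{th:3}, where steady state with empty memory means $j^0=j(0)$.

\textbf{Unplugging operation.} The same reasoning applies, with $j(0)$ supported on the former neighbors. It also covers line trips that split the ImG, and load steps.

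\begin{rmk}
Theorems~\ref{th:1} and \ref{th:4} can be restarted from any state, so they also apply to operations performed during a transient. Theorem~\ref{th:3} starts the convolution in \eqref{eq:frac} at $t=0$. Later load steps superpose by linearity, but we claim no uniform bound for \eqref{eq:frac} after a topology change during a transient.
\end{rmk}

\section{Conclusions}
We strengthened the stability theorem of \cite{TF} to estimates that are uniform over networks with bounded $X/R$ ratios. Under the hypotheses of Theorems~\ref{th:1}--\ref{th:3}, the best uniform order of the voltage error is $1/t$ for finite-dimensional LTI line-independent controllers and $t^{-3/2}$ for general ones. For QSL with $X/R\le\rho<2\sqrt6$ and a DGU at every bus, a nonlinear controller does better than both. We have not determined the best nonlinear order, nor whether Theorem~\ref{th:4}(ii) extends to dynamic lines. The effects of sampling, noise and saturation also remain to be studied.

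\appendix
\section{Proof of Theorem \ref{th:1}}\label{ap:1}
Extend $v$, $\zeta$ and $D$ by zero to $\LL$. In Steps 1 and 2, $x$ is the difference of any two closed-loop solutions, and $\gamma$ is the corresponding difference of scaled load currents. Such an $x$ satisfies \eqref{eq:err}, \eqref{eq:gamma} and \eqref{eq:normal}. The energy $E=\|x\|_*^2$ obeys
\[
\tfrac12\dot E=-\ip e\gamma+\ip{S^{-1}\zeta}{A\zeta}-|\iota|_R^2 .
\]
By Proposition~\ref{pr:normal}, $E$ is nonincreasing and, with $E_0=E(0)$,
\begin{equation}\label{eq:diss}
\int_0^\infty\big(\|e_\LL\|^2+\|\zeta\|^2+|\iota|_R^2\big)\lesssim E_0 .
\end{equation}

\emph{Step 1: an identity for time averages.} For $u\in[0,1]$, let $y_u(t)=\int_t^{t+u}e$. Then $\dot y_u=\delta_ue$ and $\|y_u\|^2\le E_0$. Integration of \eqref{eq:normal} and of the branch equation gives
\[
(y_u)_\DD=-\delta_uv=S^{-1}\Big(A\int_t^{t+u}\zeta-\delta_u\zeta\Big),\qquad B^Ty_u=\mu L\delta_u\iota+(R+\ii L)\int_t^{t+u}\iota .
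\]
So \eqref{eq:diss} and Assumption~\ref{as:lines} yield
\begin{equation}\label{eq:y}
\int_0^\infty\big(\|y_u\|^2+|B^Ty_u|_{1/R}^2\big)\lesssim E_0 .
\end{equation}
Apply $\delta_u$ to the bus equation, pair it with $y_u$ and integrate by parts. For $0\le t\le T$,
\begin{equation}\label{eq:id}
\int_t^T\big(\|\delta_ue\|^2-\ip{y_u}{Dy_u}\big)=\big[\ip{y_u}{\delta_ue}\big]_t^T+\int_t^T\ip{y_u}{\ii\delta_ue-\delta_u\zeta+\delta_u\gamma+\BB\delta_u\iota}.
\end{equation}

\emph{Step 2: the voltage error is square integrable.} Let $n_T^2=\int_0^T\|e\|^2$, so that $n_{T+1}\le n_T+\sqrt{E_0}$. By \eqref{eq:CS}, \eqref{eq:gamma} and \eqref{eq:diss}--\eqref{eq:id},
\[
\int_0^T\|\delta_ue\|^2\lesssim E_0+\sqrt{E_0}\,n_T .
\]
We also have
\begin{equation}\label{eq:avg}
e=y_1-\int_0^1\delta_ue\,\mathrm du .
\end{equation}
It follows that $n_T^2\lesssim E_0+\sqrt{E_0}\,n_T$ for all $T$, and hence
\begin{equation}\label{eq:L2}
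\int_0^\infty\|e\|^2\lesssim E_0 .
\end{equation}

\emph{Step 3: the $1/t$ bound.} From now on, $x$ is the deviation of one solution from the steady state. The closed loop is autonomous, so $\delta_ux$ is again a difference of two solutions. Thus $E^u=\|\delta_ux\|_*^2$ is nonincreasing and at most $4E_0$, and $\|\delta_u\gamma\|\le\kappa\|\delta_ue\|$. Applying \eqref{eq:diss} and \eqref{eq:L2} to $\delta_ux$ from time $t$ gives
\[
\int_t^\infty\big(\|\delta_ue\|^2+\|\delta_u\zeta\|^2+|\delta_u\iota|_R^2\big)\lesssim E^u(t).
\]
The remaining part of $E^u$ is $\ip{\delta_uv}{D\delta_uv}=\ip{y_u}{Dy_u}$. By \eqref{eq:CS}, \eqref{eq:y} and \eqref{eq:id}, its integral over $[t,\infty)$ is $\lesssim E^u(t)+\sqrt{E_0E^u(t)}$. Therefore
\[
\mathcal T(t):=\int_t^\infty E^u\lesssim\sqrt{E_0E^u(t)},\qquad\text{that is,}\qquad\mathcal T^2\lesssim-E_0\dot{\mathcal T}.
\]
Integration gives $\mathcal T(t)\lesssim E_0/t$. Since $tE^u(2t)\le\mathcal T(t)$, we obtain $E^u(t)\lesssim\epsilon(t)^2$ uniformly in $u$, where $\epsilon(t)=\sqrt{E_0}/(1+t)$. By \eqref{eq:avg} and $(y_1)_\DD=-\delta_1v$,
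\begin{equation}\label{eq:env}
\|e_\DD(t)\|\lesssim\epsilon(t).
\end{equation}

\emph{Step 4: the exponential rate.} The $A_i$ are Hurwitz, so \eqref{eq:env} gives $\|\zeta\|\lesssim\epsilon$. The function $E_{net}=\|e_\LL\|^2+\mu|\iota|_L^2$ satisfies
\[
\dot E_{net}\le-\tfrac2\kappa\|e_\LL\|^2-2|\iota|_R^2+2\ip{e_\DD}{\BB\iota}\le-\tfrac2\kappa\|e_\LL\|^2-|\iota|_R^2+\Lambda\|e_\DD\|^2 .
\]
Since $|\iota|_L^2\le\rho|\iota|_R^2$, Gr\"onwall's inequality gives $E_{net}\lesssim(1+\Lambda)\epsilon^2$. Integrating the same inequality gives $\int_t^{t+1}|\iota|_R^2\lesssim(1+\Lambda)\epsilon(t)^2$. By \eqref{eq:CS}, $\int_t^{t+1}\|\BB\iota\|\lesssim(1+\Lambda)\epsilon(t)$.

Now integrate the bus equations of $\DD$ over $[t,t+1]$. They yield $\|\int_t^{t+1}Dv\|\lesssim(1+\Lambda)\epsilon(t)$, while $v$ varies by $\lesssim\epsilon(t)$ on this interval. Altogether,
\[
\|x(t)\|_*\lesssim\frac{1+\Lambda}{1+t}\|x(0)\|_* .
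\]
So the nonincreasing function $\|x\|_*$ halves, from any state, within a time $\lesssim1+\Lambda$. This is the first estimate of the theorem. The second follows by applying \eqref{eq:env} from time $t/2$ and halving $\lambda$.\qed

\section{Proof of Theorem \ref{th:2}}\label{ap:2}
For a test network with resistance $r$ and ratio $\chi$, let $n=2/r=C\Lambda$ and $N(s)=I_2+\chi(\mu sI_2+J)$. By symmetry $e_2=-e_1$, and for $\sigma>0$
\[
\hat e_1(\sigma)=X_n(\sigma)d,\qquad X_n(\sigma)=\big(I_2+nZ(\sigma)N(\sigma)^{-1}\big)^{-1}\frac{Z(\sigma)}\sigma .
\]
A uniform envelope $\varepsilon$ therefore satisfies, for all $n,\sigma,\sigma'>0$,
\begin{equation}\label{eq:equi}
\|X_n(\sigma)-X_n(\sigma')\|\le\int_0^\infty\varepsilon(t)\,|\exp(-\sigma t)-\exp(-\sigma't)|\,\mathrm dt .
\end{equation}

(i) Suppose $\varepsilon=o(t^{-3/2})$. For $\sigma'\le\sigma$, the right side of \eqref{eq:equi} is at most
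\[
m(\sigma)=\int_0^\infty\varepsilon(t)\min(1,\sigma t)\,\mathrm dt=o(\sigma^{1/2})\qquad(\sigma\to0).
\]
Letting $n\to0$ shows that $Z(\sigma)/\sigma$ has a limit $Z_1$ as $\sigma\to0$, with $\|Z(\sigma)/\sigma-Z_1\|\le m(\sigma)$. For fixed $n$, it follows that $X_n(\sigma')\to Z_1$ as $\sigma'\to0$. Hence $\|X_n(\sigma)-Z_1\|\le m(\sigma)$.

We saw in Proposition~\ref{pr:det} that $Z(\sigma)$ is invertible, so $X_n(\sigma)\to0$ as $n\to\infty$. Thus $\|Z_1\|\le m(\sigma)$ for all $\sigma$, and $Z_1=0$. We obtain $\|Z(\sigma)\|\le\sigma m(\sigma)=o(\sigma^{3/2})$, which contradicts Proposition~\ref{pr:det}.

(ii) Now $Z$ is holomorphic at $0$. If an envelope tends to zero, then $\sigma X_n(\sigma)\to0$ as $\sigma\to0$, uniformly in $n$. Letting $n\to0$ gives $Z(0)=0$. So we may assume $Z(0)=0$ for both claims. By Proposition~\ref{pr:det}, $Z_1=Z'(0)\ne0$.

For one of the two ratios, $\Pi=Z_1N(0)^{-1}$ is not nilpotent. This is clear if $Z_1$ is invertible. Otherwise $Z_1=x_1x_2^T$, with nonzero $x_1,x_2\in\mathbb R^2$, and
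\[
\tr\Pi=\frac{x_2^T(I_2-\chi J)x_1}{1+\chi^2}.
\]
This cannot vanish for two values of $\chi$, because $x_1$ and $Jx_1$ span $\mathbb R^2$.

Fix such a ratio. As $n\to\infty$, $nZ(z/n)N(z/n)^{-1}\to z\Pi$, locally uniformly in $z\in\mathbb C$. The polynomial $\det(I_2+z\Pi)$ is not constant. By Hurwitz's theorem, $\det(I_2+nZN^{-1})$ has a zero of modulus $O(1/n)$, which is the claimed pole.

Finally, $X_n(z/n)\to(I_2+z\Pi)^{-1}Z_1$ for small $z>0$. If $\varepsilon=o(1/t)$, then for $\sigma=z/n$ and $\sigma'=z'/n$ the right side of \eqref{eq:equi} equals
\[
\int_0^\infty n\varepsilon(n\tau)\,|\exp(-z\tau)-\exp(-z'\tau)|\,\mathrm d\tau,
\]
which tends to zero by dominated convergence. So $(I_2+z\Pi)^{-1}Z_1$ is constant in $z$. This forces $\Pi Z_1=0$ and hence $\Pi^2=0$, a contradiction.\qed

\section{Proof of Theorem \ref{th:3}}\label{ap:3}
The closed loop is a linear Volterra integro-differential system with a continuous, exponentially bounded kernel. It has a unique solution, which is of exponential order. Let $z(s)=\diag(z_\ell(s))$, where $z_\ell(s)=R_\ell+L_\ell(\mu s+\ii)$. For large $\re s$, \eqref{eq:err} and \eqref{eq:jhat} give
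\begin{equation}\label{eq:Q}
Q(s)\hat e=e(0)+\xi(s)-\mu\BB z(s)^{-1}L\iota(0),\qquad Q(s)=G(s)I+\BB z(s)^{-1}B^T .
\end{equation}
Define
\[
\nu(s)=\max(1,|s|^{-3/2}),\qquad P_x(s)=|z(s)^{-1}B^Tx|_R^2,\qquad\Omega=\{s\ne0:\re s\ge-\eta\min(1,|\im s|)\}.
\]

\emph{Step 1: coercivity.} We show that there is $\eta\in(0,1/(2\rho)]$, depending only on $k,b,\rho$, such that
\begin{equation}\label{eq:coer}
|(x,Q(s)x)|\gtrsim\nu(s)\|x\|^2+P_x(s)\qquad\text{for all }x\text{ and all }s\in\Omega .
\end{equation}
Let $\|x\|=1$. Then $(x,Qx)=G+y$, where $y(s)=\sum_\ell|(B^Tx)_\ell|^2/z_\ell(s)$. Suppose first that $\re s\ge0$. Then
\[
P_x\le\re y,\qquad|y|\le(1+\rho(1+|s|))P_x .
\]
If $|s|\le1/2$, then $R_\ell\le\re z_\ell\le R_\ell+L_\ell/2$ and $L_\ell/2\le\im z_\ell\le3L_\ell/2$. So either $y=0$ or $\arg y$ lies in a compact subinterval of $(-\pi/2,0)$ that depends only on $\rho$. By Proposition~\ref{pr:phase}, the angle between $G$ and $y$ stays away from $\pi$. Hence $|G+y|\gtrsim|G|+|y|\gtrsim\nu+P_x$.

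If $|s|\ge1/2$, then $|G+y|\ge\re G+P_x$ with $\re G>0$. By compactness, this proves \eqref{eq:coer} on any fixed bounded range of $|s|$. For large $|s|$,
\[
|s|/2\le|G|\le|G+y|+|y|\le(2+\rho(1+|s|))\,|G+y|,
\]
so again $|G+y|\gtrsim1+P_x$.

Now let $s=\sigma+\ii\omega\in\Omega$ with $\sigma<0$. On the segment from $\ii\omega$ to $s$, we have $|G'|\lesssim\max(1,|\omega|^{-5/2})$. Also $|z_\ell(s)-z_\ell(\ii\omega)|\le\eta\rho R_\ell\le|z_\ell(\ii\omega)|/2$. Therefore
\[
|G(s)-G(\ii\omega)|\lesssim\eta\,\nu(\ii\omega),\qquad|y(s)-y(\ii\omega)|\le2\eta\rho P_x(\ii\omega),
\]
while $\nu(s)\le\nu(\ii\omega)$ and $P_x(s)\le4P_x(\ii\omega)$. A small enough $\eta$ gives \eqref{eq:coer}. In particular, \eqref{eq:Q} continues $\hat e$ holomorphically to a neighborhood of $\Omega$.

\emph{Step 2: low frequencies.} Let $s\in\Omega$ and $|s|\le2$. Pair \eqref{eq:Q} with $\hat e$. Since $\|e(0)+\xi\|\lesssim\Xi/|s|$ and $|L\iota(0)|_{1/R}^2\le\rho|\iota(0)|_L^2$, estimate \eqref{eq:coer} gives
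\[
\nu\|\hat e\|^2+P_{\hat e}\lesssim\frac\Xi{|s|}\|\hat e\|+\Xi\sqrt{P_{\hat e}} .
\]
As $\nu\ge|s|^{-3/2}$, it follows that
\begin{equation}\label{eq:low}
\|\hat e(s)\|\lesssim\Xi\,(|s|^{1/2}+|s|^{3/4})\lesssim\Xi\,|s|^{1/2}.
\end{equation}

\emph{Step 3: high frequencies.} Let $e_c$ be the voltage of the comparison circuit obtained from \eqref{eq:err} with $j=-e$, $\gamma=0$ and the same initial data. Its energy $\|e\|^2+\mu|\iota|_L^2$ decays at rate at least $2/\rho$, so $\|e_c(t)\|\le\Xi\exp(-t/\rho)$. Its transform solves \eqref{eq:Q} with $\xi=0$ and with $Q$ replaced by $Q_c=Q-(H-1)I$. For the same reason, $Q_c^{-1}$ is the Laplace transform of a matrix function of norm at most $\exp(-t/\rho)$. Subtracting the two equations gives
\begin{equation}\label{eq:res}
\hat e-\hat e_c=Q^{-1}\big(\xi-(H-1)\hat e_c\big)=Q_c^{-1}\big(\xi-(H-1)\hat e\big).
\end{equation}
On the rays $\Gamma=\{-\eta+\ii\omega:|\omega|\ge1\}$, we have $|H|\lesssim1$ and $\|Q^{-1}\|\lesssim1$. The first equality in \eqref{eq:res} gives $\|\hat e\|\lesssim\|\xi\|+\|\hat e_c\|$ there. The second then gives, for any fixed unit vector $x$,
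\[
|(x,\hat e-\hat e_c)|\lesssim\|(Q_c^{-1})^*x\|\,(\|\xi\|+\|\hat e_c\|).
\]
By Plancherel's theorem and the formula for $\xi$, the two factors have $L^2(\Gamma)$ norms $\lesssim1$ and $\lesssim\Xi$. Hence
\begin{equation}\label{eq:high}
\int_\Gamma|(x,\hat e-\hat e_c)|\,|\mathrm ds|\lesssim\Xi .
\end{equation}

\emph{Step 4: inversion.} For a fixed network, $\hat e-\hat e_c$ is bounded near $0$ in $\Omega$, and it is $O(|s|^{-2})$ at infinity by \eqref{eq:res}. So the inversion contour for $e-e_c$ can be moved to $\partial\Omega$. This boundary consists of $\Gamma$ and the two segments from $0$ to $-\eta\pm\ii$.

By \eqref{eq:high}, the rays contribute $\lesssim\Xi\exp(-\eta t)$. So does $\hat e_c$ on the segments, because its path can be moved to the line $\re s=-\eta$. By \eqref{eq:low}, $\hat e$ on the segments contributes
\[
\lesssim\Xi\int_0^1\omega^{1/2}\exp(-\eta\omega t)\,\mathrm d\omega\lesssim\Xi\,(1+t)^{-3/2}.
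\]
This proves the estimate, and the branch equation then gives $\iota\to0$.

Finally, $\hat\jmath=(s+\ii)\hat e-e(0)+\BB\hat\iota$ is bounded near $0$ in $\Omega$. By \eqref{eq:jhat}, $\hat\jmath-j(0)/(s+1)=O(|s|^{-2})$ at infinity. The same contour shows that $j\to0$.\qed

\section{Proof of Theorem \ref{th:4}}\label{ap:4}
For a fixed network, \eqref{eq:err} gives a linear bijection between the state error and $(e,\dot e,f)$ if $\mu=0$, or $(e,\dot e,f,\dot\iota)$ if $\mu=1$. By Proposition~\ref{pr:two}(i), $W$ is thus a positive definite, radially unbounded function of the state error, and it does not increase. So all solutions are global and the steady state is stable. Global attractivity follows from part (i), since $K$ is arbitrary.

The lower bound for the $C_i$ gives $\|x\|_q\lesssim\|x\|\lesssim\|x\|_p$. In particular $W(0)\le w_0$, where $w_0>0$ depends only on the allowed quantities. The main point is the following claim.

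\medskip\noindent\emph{Claim. Let $0<w\le w_0$ and $W(t_0)\le w$, and put $\Theta=\sup_{t\ge t_0}|B^Te(t)|_{1/R}^2$. Then $W(t_0+T)\le w/2$ for some $T\lesssim1+\Theta/w$.}

\medskip
Take $t_0=0$ and $T\ge1$. By Proposition~\ref{pr:two}(i) and $\|h\|_q^q=\|e\|_p^p$, at all times
\[
\|\dot e\|\lesssim w^{1/2},\qquad\|e\|_p\lesssim w^{1/p},\qquad\|h\|_q+\|f\|_q\lesssim w^{1/q},
\]
and
\begin{equation}\label{eq:dissW}
\int_0^\infty\big(|\dot\iota|_R^2+\|h-f\|_q^q\big)\lesssim w .
\end{equation}
Since $p<2<q$ and $w\le w_0$, we also have $w^{1/p}\lesssim w^{1/2}\lesssim w^{1/q}$.

\emph{Step 1: the error varies slowly on average.} H\"older's inequality and \eqref{eq:dissW} give
\begin{equation}\label{eq:hf}
\int_0^{T+1}\|h-f\|_q\lesssim T^{1/p}w^{1/q}.
\end{equation}
For $u\in[0,1]$ we have $\delta_uh=\delta_u(h-f)+a\int_t^{t+u}(h-f)$. So $\int_0^T\|\delta_uh\|_q$ obeys the same bound. From $e_i=|h_i|^{q-2}h_i$ and H\"older's inequality, $\|\delta_ue\|_p\lesssim w^{(q-2)/q}\|\delta_uh\|_q$. Hence
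\begin{equation}\label{eq:slow}
\int_0^T\|\delta_ue\|_p\lesssim(Tw)^{1/p}.
\end{equation}

\emph{Step 2: the derivative.} Let $y=-\int_0^1\delta_ue\,\mathrm du$, so that $\dot y=\dot e-\delta_1e$. Then $\|y\|\lesssim w^{1/p}$ and $\int_0^T\|y\|_p\lesssim(Tw)^{1/p}$. The branch equation gives
\[
B^T\delta_ue=\mu L\delta_u\dot\iota+(R+\ii L)\int_t^{t+u}\dot\iota .
\]
By \eqref{eq:dissW}, it follows that $\int_0^\infty|B^Ty|_{1/R}^2\lesssim w$. Integration by parts and \eqref{eq:second} give
\[
\int_0^T\|\dot e\|^2=\int_0^T\ip{\dot e}{\delta_1e}+\big[\ip{\dot e}y\big]_0^T+\int_0^T\ip{\ii\dot e+\dot\gamma+kh+g(h-f)}y+\int_0^T\ip{\BB\dot\iota}y .
\]
By \eqref{eq:slow}, the first and third terms are $\lesssim w^{1/q}(Tw)^{1/p}$. The second is $\lesssim w$, and so is the fourth, by \eqref{eq:CS} and \eqref{eq:dissW}. Therefore
\begin{equation}\label{eq:kin}
\int_0^T\|\dot e\|^2\lesssim T^{1/p}w .
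\end{equation}

\emph{Step 3: the error.} Pairing \eqref{eq:second} with $e$ gives
\[
k\int_0^T\|e\|_p^p=\int_0^T\|\dot e\|^2-\big[\ip{\dot e}e\big]_0^T-g\int_0^T\ip{h-f}e-\int_0^T\ip{\ii\dot e+\dot\gamma}e-\int_0^T\ip{\BB\dot\iota}e .
\]
By \eqref{eq:hf} and \eqref{eq:kin}, the first three terms are $\lesssim T^{1/p}w$ in absolute value. By the Cauchy--Schwarz inequality and \eqref{eq:kin}, the fourth is $\lesssim T^\theta w$, where $\theta=(1+1/p)/2\in(1/p,1)$. By \eqref{eq:CS} and \eqref{eq:dissW}, the last is $\lesssim\sqrt{T\Theta w}$.

The other parts of $W$ satisfy $\|f\|_q^q\lesssim\|e\|_p^p+\|h-f\|_q^q$ and $|\dot\iota|_L^2\le\rho|\dot\iota|_R^2$. Consequently,
\[
T\,W(T)\le\int_0^TW\lesssim T^\theta w+\sqrt{T\Theta w}.
\]
Taking for $T$ a large multiple of $1+\Theta/w$ proves the Claim.

\emph{Step 4: part (i).} Let $t_n$ be the first time at which $W\le2^{-n}w_0$. In the Claim, \eqref{eq:Lambda} gives $\Theta\lesssim\Lambda w^{2/p}$. Since $2/p>1$,
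\[
t_n\lesssim\sum_{m<n}\big(1+\Lambda\,2^{-m(2/p-1)}\big)\lesssim n+\Lambda .
\]
So $W(t)\lesssim\exp(-\lambda'(t-M\Lambda))$, with $\lambda'$ and $M$ depending only on the allowed quantities. The norms $\|e\|$, $\|\dot e\|$, $\|f\|_q$ and $\mu|\dot\iota|_L$ are all $\lesssim W^{1/q}$. Part (i) follows with $\lambda=\lambda'/q$.

\emph{Step 5: part (ii).} By Proposition~\ref{pr:two}(ii), $U(t)\le U(0)\lesssim1$. Hence $\|j(t)\|\lesssim1$, uniformly over networks. For $\mu=0$, \eqref{eq:err} gives
\[
\frac{|B^Te|_{1/R}^2}{1+\rho^2}\le|\iota|_R^2=\ip e{\BB\iota}=\ip e{j-\gamma-\dot e}\le\|e\|\,(\|j\|+\|\dot e\|).
\]
So in the Claim we also have $\Theta\lesssim w^{1/p}$, and
\[
t_n\lesssim\sum_{m<n}\Big(1+\min\big\{\Lambda\,2^{-m(2/p-1)},\ 2^{m/q}\big\}\Big).
\]
The second entry of the minimum gives $t_n\lesssim2^{n/q}$. Thus $W(t)\lesssim(1+t)^{-q}$, and
\[
\|e(t)\|\lesssim W(t)^{1/p}\lesssim(1+t)^{-1/\beta}.
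\]
The two entries are geometric sequences, one decreasing and one increasing, and both equal $\Lambda^\beta$ when $2^m=\Lambda^p$. The sum of their minima is therefore $\lesssim\Lambda^\beta$. So $t_n\lesssim n+\Lambda^\beta$, and the exponential bound follows as in Step 4.\qed

\end{document}
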